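\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tmin}{\underline{t}}

\title{Stochastic Block Bregman Projection versus the Bilevel Solution:
The Exact Worst Case for Consistent Problems and Prescribed Limits for Inconsistent Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic block Bregman projection (SBBP) method was designed for a bilevel model of convex feasibility problems, in which a strongly convex function $\psi$ selects one least-squares solution $\hat x$. We determine how far the limit $x_\infty$ of the method can be from $\hat x$ when constraint violations are measured by squared distances. For consistent problems in dimension at least two, we start at the minimizer of $\psi$ and allow any stepsizes that are bounded below and do not overshoot. The limit then lies in an explicit region, and we show that every point of this region is approached, with probability close to one, on some system of linear inequalities. With $\min\psi=0$, it follows that the worst-case ratio $\psi(x_\infty)/\psi(\hat x)$ is at least $4$ for every $\psi$, equals $4$ for $2$-homogeneous $\psi$, and is infinite for $\lambda\|x\|_1+\frac12\|x\|^2$. For random orthogonal projections, a growth constant $\gamma$ lowers the expected ratio only to $4-\Theta(1/\log(1/\gamma))$. For inconsistent problems, we construct three convex sets, with quadratic growth and arbitrarily small inconsistency, on which SBBP with single-set sampling and the Polyak-like stepsize of order $1/\sqrt k$ converges almost surely to a prescribed relative interior point of the least-squares set. This limit is the same for all starting points and all $\psi$ that are smooth in two given coordinates near that set.
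\end{abstract}

\section{Introduction}

Let $C_1,\ldots,C_m\subset\R^n$ be nonempty closed convex sets. The convex feasibility problem (CFP) reads
\[
\text{find } x\in C=\textstyle\bigcap_{i=1}^m C_i,
\]
and it is consistent when $C\neq\emptyset$. It is usually solved by projecting onto the sets one or several at a time \cite{Bregman,BB}. For problems in which noise leaves $C$ empty, Combettes \cite{Combettes} proposed to minimize a proximity function such as
\begin{equation}\label{eq:F}
F(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac12\dist(x,C_i)^2,
\end{equation}
which also underlies randomized projection methods \cite{NRP}.

The function $F$ often has many minimizers. To choose among them, Zhang, Chen, Wang and Zhang \cite{ZCWZ} introduced the bilevel model
\begin{equation}\label{eq:bilevel}
\min_{x\in\R^n}\psi(x),\quad\text{s.t. } x\in\bar X=\arg\min F,
\end{equation}
with a strongly convex outer function $\psi$. We denote its solution by $\hat x$. Their stochastic block Bregman projection (SBBP) method draws a block $J_k$ of $\tau$ indices and updates
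\begin{equation}\label{eq:sbbp}
g_k=\frac1\tau\sum_{i\in J_k}\nabla f_i(x_k),\qquad
x_{k+1}^*=x_k^*-t_kg_k,\qquad x_{k+1}=\nabla\psi^*(x_{k+1}^*).
\end{equation}
Here $\psi$ enters only as the Bregman kernel, which is meant to steer the iterates toward $\hat x$. The main guarantees in \cite{ZCWZ} concern the inner problem. Convergence to $\hat x$ is proved there for consistent problems with strongly convex deviation functions $f_i$ \cite[Proposition 1]{ZCWZ}, in which case $\bar X$ is a single point. Convergence to $\hat x$ for inconsistent problems is left open. It is also suggested that $\psi(x)=\lambda\|x\|_1+\frac12\|x\|^2$ produces sparse solutions of linear inequalities \cite[Remark 5]{ZCWZ}.

For consistent linear equations, Bregman projections started at $x_0^*=0$ do converge to $\hat x$ \cite{Bregman,LSW,SL}. For inequalities it is classical that they need not. What remains is Bregman monotonicity \cite{BBC}, which in the Euclidean case gives $\|x_\infty\|\le2\|\hat x\|$; see Evron et al.\ \cite{Evron}. Dauber et al.\ \cite{Dauber} ruled out a fixed regularizer as an explanation for the output of stochastic gradient descent (SGD) on general convex problems. We know of no earlier description of the possible limits for a general kernel, and of no sharp lower bound on $\psi(x_\infty)/\psi(\hat x)$ that holds for all kernels. In the presence of noise, Bauschke and Tung \cite{BT} gave conditions under which SGD with the decreasing Polyak stepsize of \cite{Orvieto} stays bounded. Kassing, Weissmann and D\"oring \cite{KWD} obtained the minimum-norm solution by adding a vanishing Tikhonov term, which \eqref{eq:sbbp} does not contain.

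In this paper we ask how much of the outer problem SBBP solves. Our constructions build on two known effects. The first is that projections onto a fine fan of lines rotate a vector with almost no loss of length; see, e.g., \cite{KP}. The second is that noise drives SGD along a manifold of minimizers toward flatter points, as shown for small constant stepsizes in \cite{Blanc,LWA}. We make the first work for arbitrary nonsmooth kernels, random blocks and adaptive stepsizes. We turn the second into an almost sure limit theorem for projections onto convex sets.

\subsection{Contributions}

All results are for the squared distances in \eqref{eq:F}.

\begin{itemize}
\item \textbf{The possible limits for consistent problems.} Let $n\ge2$, start at the minimizer of $\psi$, and use stepsizes that are bounded below and do not overshoot. This includes the exact and extrapolated projective stepsizes of \cite{ZCWZ}, and its Polyak-like stepsize with a constant factor at most $2$. We show that monotonicity and the optimality of $\hat x$ are the only restrictions on the pair $(\hat x,x_\infty)$, already for linear inequalities (Theorem \ref{th:region}).
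\item \textbf{Sharp ratios.} In that setting, no strongly convex $\psi$ has a worst-case ratio below $4$ (Corollary \ref{co:ratio}). For the sparse kernel, the worst-case value of $\|x_\infty\|_1$ is exactly $\|\hat x\|_1+\sqrt{2n\psi(\hat x)}$, which \emph{increases} with $\lambda$ (Corollary \ref{co:sparse}). For random orthogonal projections, we find the order of the improvement due to a growth condition (Theorem \ref{th:growth}).
\item \textbf{Prescribed limits for inconsistent problems.} With the decreasing schedule used in \cite{ZCWZ}, an arbitrarily small inconsistency can remove all influence of $\psi$ on the limit (Theorem \ref{th:forget}). This requires nonzero sampling noise and smoothness of $\psi$ in two coordinates, and it covers the Euclidean and sparse kernels. The question left open in \cite{ZCWZ} therefore has a negative answer.
\end{itemize}

\subsection{Organization}

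Section \ref{sec:prelim} collects notation and tools, and Section \ref{sec:frame} fixes the sampling and stepsize rules. Section \ref{sec:main} states the main theorems. Section \ref{sec:appl} applies them to particular outer functions, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $P_S$ for the orthogonal projection onto $S$, $[u,y]$ for a line segment, and $t_\pm=\max\{\pm t,0\}$. Let $\bar F=\min F$ and $f_J=\frac1{|J|}\sum_{i\in J}f_i$. The gradient $\nabla f_i=\operatorname{Id}-P_{C_i}$ is $1$-Lipschitz, and Jensen's inequality gives $\|g_k\|^2\le2f_{J_k}(x_k)$.

\subsection{Bregman distance tools}

Let $\psi:\R^n\to\R$ be $\mu$-strongly convex. Then $\nabla\psi^*$ is $1/\mu$-Lipschitz, and $x=\nabla\psi^*(x^*)$ if and only if $x^*\in\partial\psi(x)$. For such a pair, we write the Bregman distance to $z$ as
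\[
D(x^*,z)=\psi(z)-\psi(x)-\langle x^*,z-x\rangle=\psi^*(x^*)-\langle x^*,z\rangle+\psi(z).
\]
The following facts are standard. Part (c) holds because a finite convex function is Lipschitz on bounded sets.

\begin{lemma}\label{le:breg}
Let $x=\nabla\psi^*(x^*)$ and $z\in\R^n$.
\begin{enumerate}[(a)]
\item $D(x^*,z)\ge\frac\mu2\|x-z\|^2$.
\item $D(\cdot,z)$ is convex, and its gradient, which equals $x-z$ at $x^*$, is $1/\mu$-Lipschitz.
\item If $x$ and $z$ range over a bounded set, then $x^*$ is bounded and $D(x^*,z)\le K\|x-z\|$ for some constant $K$.
\end{enumerate}
\end{lemma}

As in \cite{ZCWZ}, $F$ satisfies the \emph{Bregman distance growth condition} (BDGC) with constant $\gamma>0$ if $F(x)-\bar F\ge\gamma\inf_{z\in\bar X}D(x^*,z)$ for all $x$ and all $x^*\in\partial\psi(x)$.

\subsection{Probability results}

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $J_0,\ldots,J_{k-1}$, and let $\E_k=\E[\,\cdot\mid\mathcal F_k]$.

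\begin{lemma}\label{le:prob}
Let $Y_k$ be $\mathcal F_{k+1}$-measurable with $|Y_k|\le B$ for a constant $B$.
\begin{enumerate}[(a)]
\item If $Y_k\ge0$, then almost surely $\sum Y_k<\infty$ if and only if $\sum\E_kY_k<\infty$.
\item If $\E_kY_k=0$, then $\sum Y_k$ converges almost surely on the event $\sum\E_kY_k^2<\infty$.
\item If $\E_kY_k=0$, $\varepsilon>0$, and $\{\lambda_k\}$ is a nonincreasing sequence of positive numbers, then
\[
\Prob\Big(\sup_{l\ge k}\sum_{j=k}^l\lambda_j(Y_j-\varepsilon)\ge\varepsilon\Big)\le\exp\Big(-\frac{2\varepsilon^2}{B^2\lambda_k}\Big).
\]
\end{enumerate}
\end{lemma}

For (a) and (b), see \cite[Chapter 2]{HH}. For (c), Hoeffding's lemma shows that $\exp(\beta\sum_{j=k}^l\lambda_j(Y_j-\varepsilon))$ is a supermartingale when $\beta=2\varepsilon/(B^2\lambda_k)$, and the maximal inequality applies.

\section{The algorithmic framework}\label{sec:frame}

\subsection{The sampling rule}

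The following assumption is in force throughout. It covers uniform sampling of blocks and partition sampling. A set may occur several times in the list $C_1,\ldots,C_m$.

\begin{assumption}\label{as:basic}
The function $\psi:\R^n\to\R$ is $\mu$-strongly convex. The blocks $J_k$ are independent and identically distributed, with $|J_k|=\tau$ and $\Prob(i\in J_k)=\tau/m$ for all $i$. The stepsize $t_k>0$ is determined by $J_0,\ldots,J_k$.
\end{assumption}

Thus $\E_kf_{J_k}(x_k)=F(x_k)$. By Lemma \ref{le:breg}(b) and the convexity of $f_{J_k}$, every $z$ satisfies
\begin{equation}\label{eq:smd}
D(x_{k+1}^*,z)\le D(x_k^*,z)-t_k\big(f_{J_k}(x_k)-f_{J_k}(z)\big)+\frac{t_k^2}{\mu}f_{J_k}(x_k).
\end{equation}

\subsection{The choice of stepsize}

The function $\chi_k(t)=\langle g_k,x_k-\nabla\psi^*(x_k^*-tg_k)\rangle$ is nondecreasing, and $\chi_k(t)\le t\|g_k\|^2/\mu$ for $t\ge0$. For the functions \eqref{eq:F} and $g_k\neq0$, the three rules of \cite{ZCWZ} take the following form.
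\begin{enumerate}[(a)]
\item The \emph{exact projective stepsize} solves $\chi_k(t_k)=2f_{J_k}(x_k)$.
\item The \emph{block adaptive extrapolated stepsize} is $t_k=2\mu f_{J_k}(x_k)/\|g_k\|^2$.
\item The \emph{decreasing mirror stochastic Polyak stepsize} (DecmSPS), with lower bound $0$ for $f_J$, is
\begin{equation}\label{eq:dec}
t_k=\lambda_k\eta_k,\qquad \eta_k=\min\big\{\mu f_{J_k}(x_k)/\|g_k\|^2,\ \eta_{k-1}\big\},
\end{equation}
where $\{\lambda_k\}$ is positive and nonincreasing and $\eta_{-1}>0$. Hence $\min\{\mu/2,\eta_{-1}\}\le\eta_k\le\eta_{k-1}$.
\end{enumerate}
When $g_k=0$ the iterate does not move, and we put $t_k=\mu$ in (a) and (b), and $\eta_k=\eta_{k-1}$ in (c). For consistent problems we treat all three rules together.

\begin{assumption}\label{as:cons}
We have $C\ne\emptyset$, $\min\psi=\psi(0)=0$ and $x_0=x_0^*=0$. For some constant $\tmin\in(0,\mu]$ and all $k$,
\begin{equation}\label{eq:adm}
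t_k\ge\tmin\qquad\text{and}\qquad\chi_k(t_k)\le2f_{J_k}(x_k).
\end{equation}
\end{assumption}

The second inequality says that $x_{k+1}$ does not overshoot the separating hyperplane used in \cite{ZCWZ}. Rules (a) and (b) satisfy \eqref{eq:adm} with $\tmin=\mu$. Rule (c) with $\lambda_k\equiv\lambda_0\le2$ satisfies it with $\tmin=\lambda_0\min\{\mu/2,\eta_{-1}\}$. The next lemma is the usual monotonicity argument \cite{BBC,LSW,ZCWZ}.

\begin{lemma}[descent lemma]\label{le:descent}
Under Assumptions \ref{as:basic} and \ref{as:cons}, every $z\in\bigcap_{i\in J_k}C_i$ satisfies
\begin{equation}\label{eq:descent}
D(x_{k+1}^*,z)\le D(x_k^*,z)-\tmin\,f_{J_k}(x_k).
\end{equation}
Moreover, $\sum_k\E F(x_k)\le\psi(\hat x)/\tmin$. Almost surely, $x_k$ converges to a point $x_\infty\in C$, and some $x_\infty^*\in\partial\psi(x_\infty)$ satisfies $D(x_\infty^*,\hat x)\le\psi(\hat x)$.
\end{lemma}

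\section{Worst-case analysis}\label{sec:main}

\subsection{Limits of SBBP for consistent problems}

\begin{definition}[limit region]
For $u\in\R^n$, let $\mathcal R(u)$ be the set of all $y\in\R^n$ such that $u$ minimizes $\psi$ on $[u,y]$ and $D(y^*,u)\le\psi(u)$ for some $y^*\in\partial\psi(y)$.
\end{definition}

For $\psi=\frac12\|\cdot\|^2$, this is the half of the ball with center $u$ and radius $\|u\|$ that faces away from the origin. Part (a) of our first theorem restates Lemma \ref{le:descent}. Part (b) shows that no smaller closed region would do, whatever the kernel.

\begin{theorem}[exact limit region]\label{th:region}
Let $n\ge2$, and let $\psi$ be $\mu$-strongly convex with $\min\psi=\psi(0)=0$.
\begin{enumerate}[(a)]
\item Under Assumptions \ref{as:basic} and \ref{as:cons}, $x_\infty\in\mathcal R(\hat x)$ almost surely.
\item Let $u\in\R^n$, $y\in\mathcal R(u)$, $\tau\ge1$, $\tmin\in(0,\mu]$ and $\varepsilon>0$. There is a finite system of linear inequalities with $C=[u,y]$, and hence $\hat x=u$, such that
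\[
\Prob\big(\|x_\infty-y\|\le\varepsilon\big)\ge1-\varepsilon
\]
for all sampling and stepsize rules that satisfy Assumptions \ref{as:basic} and \ref{as:cons} with these $\tau$ and $\tmin$.
\end{enumerate}
\end{theorem}

\subsection{The effect of the growth condition}

The systems in Theorem \ref{th:region}(b) repeat some inequalities very often, so they are badly conditioned. We quantify the role of conditioning for $\psi=\frac12\|\cdot\|^2$ and $\tau=1$. Both projective stepsizes then equal $1$, and SBBP is the method of random orthogonal projections.

\begin{theorem}[logarithmic gain from growth]\label{th:growth}
Let $\psi=\frac12\|\cdot\|^2$, $\tau=1$, $t_k\equiv1$ and $x_0=0$. For $0<\gamma\le1/8$, let $\rho_\gamma$ be the supremum of $\E\psi(x_\infty)/\psi(\hat x)$ over all consistent CFPs, in any dimension, that have $\hat x\ne0$ and satisfy the BDGC with constant $\gamma$. Then
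\[
4-\frac{24\pi^2}{\log_2(1/\gamma)-2}\ \le\ \rho_\gamma\ \le\ 4-\frac{4}{2\log_2(1/\gamma)+5}.
\]
The lower bound holds already for linear inequalities in the plane.
\end{theorem}

So, as $\varepsilon\to0$, a growth constant $\gamma=e^{-\Theta(1/\varepsilon)}$ is both necessary and sufficient for the worst-case ratio to reach $4-\varepsilon$. The proof of the upper bound is related to the $\sqrt{\log(1/\gamma)}$ path length estimates for quadratics in \cite{GBR}.

\subsection{Limits of SBBP with DecmSPS for inconsistent problems}

Write $x=(w,v)\in\R^d\times\R^2$ with $d\ge1$. Fix a compact convex set $X\subset\R^d$, an interior point $y$ of $X$, a point $\bar v\in\R^2$ and a number $a>0$. Let $b_1,b_2,b_3\in\R^2$ be unit vectors with sum zero. Put $r(w)=r_0-\frac12\|w-y\|^2$, with $r_0$ so large that $r\ge1$ on $X$, and define
\begin{equation}\label{eq:sets}
C_i=\big\{(w,v):\ w\in X,\ \|v-\bar v-(a+r(w))b_i\|\le r(w)\big\},\qquad i=1,2,3.
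\end{equation}
For each $w\in X$, the cross-sections are three discs at distance $a$ from $\bar v$. Their radius is largest at $w=y$. The minimizer set of $F$ does not depend on this radius, but the noisy iterates respond to it.

\begin{theorem}[prescribed limit]\label{th:forget}
Let the list of sets consist of the three sets \eqref{eq:sets}, each repeated equally often.
\begin{enumerate}[(a)]
\item The sets are compact and convex, $\bar X=X\times\{\bar v\}$, $\bar F=a^2/2$, and $F(x)-\bar F\ge\frac1{12}\dist(x,\bar X)^2$ for all $x$.
\item Let Assumption \ref{as:basic} hold, and suppose that
\begin{enumerate}[(i)]
\item with positive probability, $J_k$ does not contain the three sets equally often;
\item on a neighborhood of $\bar X$, $\nabla_v\psi$ exists and is Lipschitz in $v$, uniformly in $w$;
\item $t_k$ is given by \eqref{eq:dec}, with $\lambda_k\log k\to0$ and $\sum_k\lambda_k^2=\infty$.
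\end{enumerate}
Then $x_k\to(y,\bar v)$ almost surely, for every starting point $x_0^*$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{re:forget}
\begin{enumerate}[(a)]
\item Condition (i) is automatic when $\tau$ is not a multiple of $3$. Condition (iii) holds for $\lambda_k=\lambda_0/\sqrt{k+1}$, the schedule used for inconsistent problems in \cite[Corollaries 1 and 2]{ZCWZ}. If $\nabla\psi$ is $L$-Lipschitz, then (ii) holds, and so does the BDGC with $\gamma=1/(6L)$. The sets do not depend on $\psi$, and $a$ can be arbitrarily small.
\item The condition $\sum\lambda_k^2=\infty$ cannot be dropped. Let $\tau=1$ and $\lambda_0\le2$. Then $t_k=\lambda_k\min\{\mu/2,\eta_{-1}\}\le\mu$ whenever $g_k\ne0$, and taking expectations in \eqref{eq:smd} gives
\[
\E D(x_k^*,\hat x)\le D(x_0^*,\hat x)+\frac\mu4\,\bar F\sum_{j<k}\lambda_j^2.
\]
For a square-summable schedule, a distant limit therefore cannot be prescribed. The same bound shows that the drift is slow for $\lambda_k=\lambda_0/\sqrt{k+1}$, since the right side grows like $\log k$.
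\end{enumerate}
\end{remark}

\section{Application examples}\label{sec:appl}

\subsection{The choice of the outer function}

Fix $n\ge2$, a block size, a constant $\tmin$, and sampling and stepsize rules that satisfy Assumptions \ref{as:basic} and \ref{as:cons}. Let $\rho(\psi)$ be the supremum of $\E\psi(x_\infty)/\psi(\hat x)$ over all consistent CFPs in $\R^n$ with $\hat x\ne0$. By Theorem \ref{th:region},
\begin{equation}\label{eq:rho}
\rho(\psi)=\sup\big\{\psi(y)/\psi(u):\ u\ne0,\ y\in\mathcal R(u)\big\}.
\end{equation}
In particular, $\rho(\psi)$ depends neither on the block size nor on the stepsize rule, and it is unchanged if only linear inequalities are allowed.

\begin{corollary}\label{co:ratio}
Let $n\ge2$, and let $\psi$ be strongly convex with $\min\psi=\psi(0)=0$.
\begin{enumerate}[(a)]
\item $\rho(\psi)\ge4$.
\item If $\psi(sx)=s^2\psi(x)$ for all $s>0$ and all $x$, then $\rho(\psi)=4$.
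\item If $\psi$ is not differentiable at $0$, then $\rho(\psi)=\infty$.
\end{enumerate}
\end{corollary}

Part (c) applies to the sum of $\frac12\|x\|^2$ and any nonzero seminorm, such as a multiple of the $\ell_1$-norm, the nuclear norm or the total variation.

\subsection{Sparse solutions of linear feasibility problems}

In the rest of this section, $\psi(x)=\lambda\|x\|_1+\frac12\|x\|^2$. For halfspaces, SBBP is then the randomized sparse Kaczmarz method with inequalities of \cite[Section 5.1]{ZCWZ}.

\begin{corollary}\label{co:sparse}
Let $n\ge2$, $\lambda\ge0$ and $u\ne0$. For rules fixed as above, the supremum of $\E\|x_\infty\|_1$ over all consistent systems of linear inequalities with $\hat x=u$ equals
\[
\|u\|_1+\sqrt{n\big(2\lambda\|u\|_1+\|u\|^2\big)}.
\]
\end{corollary}

For a given $\hat x$, the worst case is thus smallest at $\lambda=0$, with no $\ell_1$ term at all. The order $\sqrt{n\lambda}$ does not require the large systems of Theorem \ref{th:region}.

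\begin{example}
Let $d=n-1\ge1$, $\lambda\ge8$ and $\delta=\sqrt{2/(d\lambda)}\le\frac12$. Put $a_1=(\frac12,1,\ldots,1)$ and $a_2=(1,\delta,\ldots,\delta)$. List the inequality $\langle a_1,x\rangle\ge\frac12$ exactly $m-1$ times, and $\langle a_2,x\rangle\ge1$ once. The point $(1,0,\ldots,0)$ satisfies both with equality, and $(\lambda+1)a_2$ is a subgradient of $\psi$ there. Hence it is $\hat x$.

Under Assumptions \ref{as:basic} and \ref{as:cons}, $x_k^*=\alpha_ka_1+\beta_ka_2$ with bounded nondecreasing coefficients, whose limits we call $\alpha$ and $\beta$. Let $T=\lceil2n\lambda/\tmin\rceil$. With probability at least $1-\tau T/m$, the second inequality is not drawn in the first $T$ steps. During these steps, as long as $\alpha_k\le\lambda$, we have $x_k=0$ and $\alpha_{k+1}-\alpha_k=t_k/(2\|a_1\|^2)\ge\tmin/(2n)$. So $\alpha\ge\lambda$, and the last $d$ entries of $x_\infty$ all equal $\xi=\alpha-\lambda+\delta\beta$.

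If the first entry of $x_\infty$ is positive, then $\alpha/2+\beta>\lambda$, and so $\xi\ge\delta((\alpha-\lambda)/2+\beta)\ge\delta\lambda/2$. If it is zero, feasibility gives $\xi\ge1/(\delta d)$. In both cases
\[
\|x_\infty\|_1\ge d\xi\ge\sqrt{(n-1)\lambda/2},\qquad\text{while}\qquad\|\hat x\|_1=1.
\]
\end{example}

\begin{remark}
Squaring the $\ell_1$-norm removes this defect. For the kernel $\frac\lambda2\|x\|_1^2+\frac12\|x\|^2$ with $\lambda>0$, the proof of Corollary \ref{co:ratio}(b) gives $\|x_\infty\|_1\le2\sqrt{1+1/\lambda}\,\min_{z\in C}\|z\|_1$ almost surely under Assumptions \ref{as:basic} and \ref{as:cons}.
\end{remark}

\subsection{Sparse solutions of inconsistent problems}

\begin{example}
Take $X=[-R,R]^d$ and $\bar v=(1,1)$ in \eqref{eq:sets}. Then $\hat x=(0,\ldots,0,1,1)$, and condition (ii) of Theorem \ref{th:forget} holds. The BDGC holds as well. Indeed, let $z=P_{\bar X}(x)$ and $x^*=x+\lambda s$ with $s\in\partial\|\cdot\|_1(x)$. Then
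\[
D(x^*,z)=\tfrac12\|x-z\|^2+\lambda\textstyle\sum_j(|z_j|-s_jz_j).
\]
A term of the sum can be nonzero only for one of the last two coordinates, and only if that coordinate of $x$ is nonpositive. The term is then at most $2$, while $x$ and $z$ differ by at least $1$ in that coordinate. Thus $D(x^*,z)\le(\frac12+2\lambda)\|x-z\|^2$, and we may take $\gamma=1/(6+24\lambda)$, independently of $R$, $d$ and $a$. Nevertheless, under conditions (i) and (iii), SBBP converges almost surely to $(y,1,1)$ for every $\lambda\ge0$. Here $y$ is any point we choose in the open cube, and the conclusion holds even if $x_0=\hat x$.
\end{example}

Table \ref{tab} collects the results.

\begin{table}[ht]
\centering\small
\caption{Worst-case behavior of the limit of SBBP. The consistent cases use Assumption \ref{as:cons} and $n\ge2$. The last row uses the conditions of Theorem \ref{th:forget}.}\label{tab}
\begin{tabular}{llll}
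\toprule
Problem & Outer function & Stepsize & Worst case\\
\midrule
consistent & any strongly convex & \eqref{eq:adm} & ratio at least $4$\\
consistent & $2$-homogeneous & \eqref{eq:adm} & ratio exactly $4$\\
consistent & $\lambda\|x\|_1+\frac12\|x\|^2$ & \eqref{eq:adm} & $\ell_1$-norm $\|\hat x\|_1+\sqrt{2n\psi(\hat x)}$\\
consistent, BDGC & $\frac12\|x\|^2$ & $t_k=1$, $\tau=1$ & ratio $4-\Theta(1/\log(1/\gamma))$\\
inconsistent & smooth in $v$ & \eqref{eq:dec} & any relative interior point of $\bar X$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We have determined what the Bregman kernel alone guarantees for the outer problem in \eqref{eq:bilevel}. For consistent problems under Assumption \ref{as:cons}, it confines the limit to $\mathcal R(\hat x)$ and to no smaller closed set. For inconsistent problems with the usual decreasing schedule, it may have no effect on the limit. A method that always returns $\hat x$ must therefore go beyond these stepsize rules, for instance by keeping dual corrections or by adding a vanishing regularization term as in \cite{KWD}.

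Two questions remain. One is the analogue of Theorem \ref{th:growth} for general kernels and blocks. The other is the worst case for inconsistent systems of linear inequalities, since Theorem \ref{th:forget} relies on curved sets.

\appendix

\section{The Proof in Section \ref{sec:frame}}

\subsection*{The proof of Lemma \ref{le:descent}}

\begin{proof}
Write $f=f_{J_k}(x_k)$. For $z\in C_i$ we have $\langle\nabla f_i(x_k),x_k-z\rangle\ge2f_i(x_k)$, so $\langle g_k,x_k-z\rangle\ge2f$. On $[0,t_k]$ we have $\chi_k(t)\le2f\min\{1,t/\mu\}$. By Lemma \ref{le:breg}(b),
\[
D(x_k^*,z)-D(x_{k+1}^*,z)=\int_0^{t_k}\big(\langle g_k,x_k-z\rangle-\chi_k(t)\big)\,dt\ge\int_0^{\tmin}2f\Big(1-\frac t\mu\Big)dt\ge\tmin f.
\]
Take $z=\hat x$ and note that $D(0,\hat x)=\psi(\hat x)$. Summing gives the bound on $\sum\E F(x_k)$, so $F(x_k)\to0$ almost surely. By Lemma \ref{le:breg}, $\{x_k^*\}$ is bounded. Let $x_\infty^*$ be a cluster point and put $x_\infty=\nabla\psi^*(x_\infty^*)$. Then $x_\infty\in C$ and $D(x_\infty^*,\hat x)\le\psi(\hat x)$. The sequence $D(x_k^*,x_\infty)$ is nonincreasing and has a subsequence that tends to $0$. Hence $x_k\to x_\infty$.
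\end{proof}

\section{The Proofs in Section \ref{sec:main}}

In a plane with orthonormal coordinates, put $e(\theta)=(\cos\theta,\sin\theta)$ and $\nu(\theta)=e(\theta+\pi/2)$, so that $\langle\nu(\theta),e(\theta')\rangle=\sin(\theta'-\theta)$. Let $\theta_1<\dots<\theta_j<\theta_1+\pi$, and for a point $c$ let
\begin{equation}\label{eq:fan}
A_l=\{x:\ \langle\nu(\theta_l),x-c\rangle\ge0\}.
\end{equation}
The unit vectors in the cone generated by these normals are the $\nu(\theta)$ with $\theta\in[\theta_1,\theta_j]$. By Moreau's decomposition,
\begin{equation}\label{eq:polar}
\dist(x,A_1\cap\dots\cap A_j)=\max_{\theta\in[\theta_1,\theta_j]}\langle\nu(\theta),c-x\rangle_+ .
\end{equation}

\subsection*{The proof of Theorem \ref{th:region}}

\begin{proof}
Part (a) follows from Lemma \ref{le:descent} and $[\hat x,x_\infty]\subset C$. In (b), the case $y=u$ is settled by any system with $C=\{u\}$. So let $y\ne u$, and take $y^*\in\partial\psi(y)$ with $D(y^*,u)\le\psi(u)$. We will rotate the iterates around a center $c$ while their Bregman distance to $c$ stays almost constant.

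\medskip\noindent\emph{Step 1: the center and the plane.}
The function $\ell(z)=\psi(z)-D(y^*,z)=\langle y^*,z\rangle-\psi^*(y^*)$ is affine, and
\[
\ell(y)=\psi(y)\ge\psi(u)>\ell(u)\ge0.
\]
Hence there is a point $c$ with $\ell(c)=0$ and $u\in[c,y]$. Also $y\ne0$, so $\ell(0)=-D(y^*,0)<0$. It follows that
\begin{equation}\label{eq:signs}
\langle y^*,-c\rangle<0<\langle y^*,y-c\rangle.
\end{equation}
Let $S$ be a two-dimensional subspace that contains $y^*$, and let $G$ be the restriction of $D(\cdot,c)$ to $S$. Then $G$ is convex and coercive, $\nabla G(x^*)=P_S(\nabla\psi^*(x^*)-c)$, and $G(0)=\psi(c)=G(y^*)$. By \eqref{eq:signs}, $\nabla G(0)$ and $\nabla G(y^*)$ are nonzero and have different directions. Choose coordinates in $S$ so that they are positive multiples of $e(0)$ and $e(\Theta)$ respectively, with $\Theta\in(0,\pi]$.

\medskip\noindent\emph{Step 2: the system.}
Let $N$ be large, and put $\zeta=N^{-1/4}$, $M=N^4$ and $\theta_j=j(\Theta-\zeta)/N$. Define $A_1,\ldots,A_N\subset\R^n$ by \eqref{eq:fan}. Each contains $c$ and $y$, and hence $[u,y]$. List $A_j$ exactly $\tau M^{2(N+1-j)}$ times. Then append $2n$ inequalities that describe $[u,y]$, each $\tau$ times. This system has $C=[u,y]$.

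Constants in $O(\cdot)$ depend only on $\psi,u,y,y^*,S,\tau$ and $\tmin$. By \eqref{eq:descent} with $z=y$ and Lemma \ref{le:breg}, all $x_k$ and $x_k^*$ are $O(1)$.

\medskip\noindent\emph{Step 3: the inequalities are met in order.}
Put $T_0=0$ and $T_j=M^{2j-1}$. The rows listed after $A_j$ form a fraction $O(M^{-2j})$ of the system. So the probability that one of them is drawn at some time $k<T_j$ is $O(1/M)$.

Since $\sum_k\E F(x_k)=O(1)$, there is a deterministic time $k_j\in(T_{j-1},T_j]$ with $\E F(x_{k_j})=O(1/T_j)$. Each of $A_1,\ldots,A_j$ forms a fraction at least $\frac12M^{2-2j}$ of the system, so
\[
\E\max_{l\le j}\dist(x_{k_j},A_l)^2\le4M^{2j-2}\,\E F(x_{k_j})=O(1/M).
\]
By Markov's inequality and a union bound, with probability $1-O(N^3/M)=1-O(1/N)$ the following holds for all $j\le N$:
\begin{equation}\label{eq:good}
\text{only $A_1,\ldots,A_j$ are drawn before time $k_j$, and }\ \max_{l\le j}\dist(x_{k_j},A_l)\le1/N.
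\end{equation}
We work on this event and put $k_0=0$. For $k\le k_N$ we have $x_k^*\in S$, and we write $\omega_k=\nabla G(x_k^*)=P_S(x_k-c)$.

\medskip\noindent\emph{Step 4: the sampled violations are small.}
We claim that $x_{k_{j-1}}$ is within $O(1/N)$ of a point $z_j\in A_1\cap\dots\cap A_j$. For $j=1$, this holds because $\langle\nu(0),\omega_0\rangle=0$ and $\theta_1\le\pi/N$. For $j\ge2$, it follows from \eqref{eq:polar} and \eqref{eq:good}, because each $\theta\in[\theta_1,\theta_j]$ is within $\pi/N$ of one of $\theta_1,\ldots,\theta_{j-1}$.

By Lemma \ref{le:breg}(c), $D(x_{k_{j-1}}^*,z_j)=O(1/N)$. The point $z_j$ lies in every set drawn before time $k_j$. So \eqref{eq:descent} and Lemma \ref{le:breg}(a) give
\begin{equation}\label{eq:stage}
\|x_k-z_j\|=O(\zeta^2)\qquad\text{for }k_{j-1}\le k\le k_j.
\end{equation}
In particular, for all $k<k_N$, we have $\|x_{k+1}-x_k\|=O(\zeta^2)$, and $\dist(x_k,C_i)=O(\zeta^2)$ for $i\in J_k$.

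\medskip\noindent\emph{Step 5: the Bregman distance to $c$ is almost preserved.}
For $k<k_N$ we have $x_{k+1}^*-x_k^*=\sum_{i\in J_k}\alpha_{k,i}\nu_i$, where $\nu_i$ is the inner unit normal of $C_i$ and $\alpha_{k,i}=t_k\dist(x_k,C_i)/\tau\ge0$. Since $\theta_N\le\pi-\zeta$, each of these normals satisfies $\langle\nu_i,\nu(\theta_N/2)\rangle\ge\sin(\zeta/2)$. Therefore
\[
\sum_{k<k_N}\sum_{i\in J_k}\alpha_{k,i}\le\frac{\|x_{k_N}^*\|}{\sin(\zeta/2)}=O(1/\zeta).
\]
Convexity gives $G(x_{k+1}^*)\ge G(x_k^*)-\sum_{i\in J_k}\alpha_{k,i}\dist(x_k,C_i)$. Together with Step 4, and with \eqref{eq:descent} for $z=c$, this yields
\begin{equation}\label{eq:level}
G(y^*)-O(\zeta)\le G(x_k^*)\le G(y^*)\qquad\text{for }k\le k_N.
\end{equation}
Let $p$ minimize $G$. Then $G(y^*)>G(p)$, since $\nabla G(y^*)\ne0$, and $G(x_k^*)-G(p)\le\|\omega_k\|\,\|x_k^*-p\|$. So for large $N$ and all $k\le k_N$, $\|\omega_k\|$ is bounded below by a positive constant.

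\medskip\noindent\emph{Step 6: the iterates pass close to $y$.}
For large $N$, both $\sin\theta_N$ and $\sin(\theta_N-\theta_1)$ are at least $\zeta/2$. The number $\langle\nu(\theta_N),\omega_k\rangle$ equals $-\|\omega_0\|\sin\theta_N<-1/N$ at $k=0$, and it is at least $-1/N$ at $k=k_N$. Let $k$ be the first time at which it is at least $-1/N$. By Step 4 it is then $O(\zeta^2)$ in absolute value. Hence
\[
\omega_k=\sigma e(\theta_N)+O(\zeta^2),
\]
where $|\sigma|$ is bounded below by a positive constant. Since every $z_j$ lies in $A_1$, \eqref{eq:stage} gives $\sigma\sin(\theta_N-\theta_1)\ge-O(\zeta^2)$, which forces $\sigma>0$. As $\theta_N=\Theta-\zeta$, we obtain $\nabla G(y^*)=s\omega_k+O(\zeta)$ with $0<s=O(1)$. Now the convexity of $G$ and \eqref{eq:level} give
\begin{align*}
D(x_k^*,y)&=G(x_k^*)-G(y^*)+\langle\nabla G(y^*),y^*-x_k^*\rangle\\
&\le s\langle\omega_k,y^*-x_k^*\rangle+O(\zeta)\le s\big(G(y^*)-G(x_k^*)\big)+O(\zeta)=O(\zeta).
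\end{align*}
Since $y\in C$, this distance never increases afterwards. Thus $\|x_\infty-y\|=O(N^{-1/8})$ with probability $1-O(1/N)$, and it remains to take $N$ large.
\end{proof}

\subsection*{The proof of Theorem \ref{th:growth}}

\begin{proof}
\emph{Upper bound.} By scaling, let $\|\hat x\|=1$. Put $a_k=2\E F(x_k)$ and $\Lambda=\sum_ka_k$. By \eqref{eq:descent}, $\E\|x_\infty-\hat x\|^2\le1-\Lambda$, so
\begin{equation}\label{eq:up}
\E\|x_\infty\|^2\le2\|\hat x\|^2+2\E\|x_\infty-\hat x\|^2\le4-2\Lambda.
\end{equation}
We show that $\Lambda$ cannot be too small. Let $g=x-P_{C_i}(x)$. For any $z$, we have $\langle g,z-P_{C_i}(x)\rangle\le\langle g,z-P_{C_i}(z)\rangle\le\|g\|\dist(z,C_i)$. Hence
\[
\|P_{C_i}(x)-z\|^2=\|x-z\|^2-\|g\|^2+2\langle g,z-P_{C_i}(x)\rangle\le\|x-z\|^2+\dist(z,C_i)^2.
\]
Apply this with $z=x_k$, which is independent of $J_k,J_{k+1},\ldots$. We obtain $\E\|x_l-x_k\|^2\le(l-k)a_k$ for $l\ge k$. Moreover, \eqref{eq:descent} with $z=P_C(x_k)$ gives $\|x_\infty-x_k\|\le2\dist(x_k,C)$. By the BDGC, $\E\|x_\infty-x_k\|^2\le4a_k/\gamma$.

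Let $\Lambda_j$ be the sum of $a_k$ over the $2^j$ indices $2^j-1\le k\le2^{j+1}-2$, and let $k_j$ minimize $a_k$ among them. Then $k_0=0$, $2^ja_{k_j}\le\Lambda_j$ and $k_{j+1}-k_j\le3\cdot2^j$. With $q=\lceil\log_2(1/\gamma)\rceil$, we get
\[
\E\|x_{k_{j+1}}-x_{k_j}\|^2\le3\Lambda_j,\qquad\E\|x_\infty-x_{k_q}\|^2\le4\Lambda_q.
\]
The vector $x_\infty$ is the sum of the first $q$ of these increments and the last one. So the Cauchy--Schwarz inequality gives $\E\|x_\infty\|^2\le4(q+1)\Lambda$. Combining this with \eqref{eq:up} yields $\E\|x_\infty\|^2\le4-4/(2q+3)$, which implies the upper bound.

\medskip\noindent\emph{Lower bound.} Let $N=\lfloor\log_2(1/\gamma)\rfloor-1\ge2$, $c=-e(0)$ and $\theta_j=j\pi/N$. List the halfplane $A_j$ in \eqref{eq:fan} exactly $2^{N-j}$ times, for $1\le j\le N$. Then $C$ is the sector with apex $c$ and directions $e(\theta)$, $\pi\le\theta\le\pi+\pi/N$, so $\hat x=c$. Each $\nu(\theta)$ in \eqref{eq:polar} is a nonnegative combination of two consecutive normals, with coefficient sum at most $1/\cos(\pi/(2N))\le\sqrt2$. Hence $\dist(x,C)^2\le4mF(x)$, and the BDGC holds with constant $1/(2m)\ge2^{-N-1}\ge\gamma$.

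Suppose that $x_k-c$ is a positive multiple of $e(\theta_j)$ with $0\le j<N$, as it is at $k=0$. Then $A_{j+1}$ is violated, and no $A_l$ with $l\le j$ is. So the next violated halfplane to be drawn is $A_{j+s}$ with probability at most $2^{1-s}$. Call this a jump of angle $\Delta=s\pi/N$. If $\Delta<\pi/2$, it turns $x_k-c$ into the direction $e(\theta_{j+s})$ and multiplies its length by $\cos\Delta$.

Follow the process until it reaches the direction $e(\pi)$ or makes a jump with $\Delta\ge\pi/2$. This takes at most $N$ jumps. The sum $Q$ of their squared angles satisfies
\[
\E Q\le N\frac{\pi^2}{N^2}\sum_{s\ge1}s^22^{1-s}=\frac{12\pi^2}N.
\]
If all jumps are smaller than $\pi/2$, the process stops at a feasible point of norm $1+\prod\cos\Delta$, so $\|x_\infty\|^2\ge4\prod\cos\Delta\ge4-2Q$. Otherwise $Q>2$, and the same bound is trivial. Thus $\E\|x_\infty\|^2\ge4-24\pi^2/N$.
\end{proof}

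\subsection*{The proof of Theorem \ref{th:forget}}

\begin{proof}
After a translation, we may assume that $\bar v=0$.

(a) With $v'=v-ab_i$, the inequality in \eqref{eq:sets} reads $\|v'\|^2/(2r(w))\le\langle v',b_i\rangle$. Its left side is convex, because $r$ is positive and concave on $X$. So $C_i$ is convex and compact, and $\langle v,b_i\rangle\ge a$ on $C_i$. With $s_i=\langle v,b_i\rangle$, it follows that
\[
2f_i(x)\ge\dist(w,X)^2+(a-s_i)_+^2\ge\dist(w,X)^2+a^2-2as_i+(s_i)_-^2.
\]
We have $\sum s_i=0$ and $\sum s_i^2=\frac32\|v\|^2$. At most two of the $s_i$ are negative, so $\sum(s_i)_+^2\le(\sum(s_i)_-)^2\le2\sum(s_i)_-^2$. Hence $\sum(s_i)_-^2\ge\frac12\|v\|^2$, and
\[
F(x)\ge\tfrac12a^2+\tfrac12\dist(w,X)^2+\tfrac1{12}\|v\|^2.
\]
For $w\in X$, the projection of $(w,0)$ onto $C_i$ is $(w,ab_i)$. This proves (a). It also shows that $f_i=\bar F$ on $\bar X$ for each $i$, and that
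\begin{equation}\label{eq:near}
\|\nabla f_i(x)+(0,ab_i)\|\le\dist(x,\bar X)\qquad\text{for all }x.
\end{equation}

(b) Put $x_k=(w_k,v_k)$, $\bar y=(y,0)$, $D_k=D(x_k^*,\bar y)$ and $\delta_k=\dist(x_k,\bar X)$. A repeated set keeps its vector $b_i$. The letters $c$ and $K$ denote positive constants that may change from line to line. We show that fluctuations of $v_k$ push $w_k$ toward $y$, and that these fluctuations cannot be summable.

\medskip\noindent\emph{Step 1: the iterates are bounded.}
This is the coercivity argument of \cite{BT}. From a deterministic time on, $t_k\le\mu/2$, and the finitely many earlier iterates have a deterministic bound. Afterwards, \eqref{eq:smd} gives $D_{k+1}\le D_k-\frac{t_k}2(f_{J_k}(x_k)-a^2)$. So $D_k$ increases by at most $\mu a^2/4$ in one step, and only when $f_{J_k}(x_k)<a^2$. In that case $x_k$ lies in a fixed bounded set, and $D_k\le K$ by Lemma \ref{le:breg}(c). Hence $D_k$, $x_k$ and $x_k^*$ are bounded by deterministic constants.

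\medskip\noindent\emph{Step 2: $\delta_k\to0$ almost surely.}
Let $Z_k=\min_{z\in\bar X}D(x_k^*,z)$. Then $\frac\mu2\delta_k^2\le Z_k\le K\delta_k$, so $F(x_k)-\bar F\ge cZ_k^2$ by (a). The variables $Y_k=\eta_{k-1}(F(x_k)-f_{J_k}(x_k))$ are bounded, and $\E_kY_k=0$. Since $f_{J_k}=\bar F$ on $\bar X$, \eqref{eq:smd} gives
\[
Z_{k+1}\le Z_k+\lambda_k\big(Y_k-cZ_k^2+K(\lambda_k+\eta_{k-1}-\eta_k)\big).
\]
The last term in the bracket tends to $0$, because $\eta_k$ converges.

Fix $\varepsilon>0$. As $\lambda_k\log k\to0$, the bounds in Lemma \ref{le:prob}(c) are summable. So almost surely $\sum_{j=k}^l\lambda_j(Y_j-\varepsilon)\le\varepsilon$ for all large $k$ and all $l\ge k$. If $k$ is large and $cZ_j^2\ge3\varepsilon$ for $k\le j\le l$, it follows that
\[
Z_{l+1}\le Z_k+\varepsilon-\varepsilon\sum_{j=k}^l\lambda_j.
\]
Since $\sum\lambda_j=\infty$, each such run of indices is finite. Since also $Z_{k+1}\le Z_k+K\lambda_k$, we get $\limsup Z_k\le\sqrt{3\varepsilon/c}+\varepsilon$. Thus $Z_k\to0$ and $\delta_k\to0$.

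\medskip\noindent\emph{Step 3: each projection pulls $w$ toward $y$.}
Let $x=(w,v)$ with $\|v\|\le a/2$. The distance from $v$ to the cross-section of $C_i$ at $w'\in X$ is
\[
\Delta(w')=\|(a+r(w'))b_i-v\|-r(w')\ge a/2.
\]
Its gradient is $(1-\cos\vartheta)(w'-y)$, where $\vartheta$ is the angle between $(a+r(w'))b_i-v$ and $b_i$. The $w$-component $w^i$ of $P_{C_i}(x)$ minimizes $\|w-w'\|^2+\Delta(w')^2$ over $w'\in X$. The optimality condition is
\begin{equation}\label{eq:pull}
h^i:=\nabla_wf_i(x)=w-w^i=\kappa^i(w^i-y)+n^i,\qquad\kappa^i=\Delta(w^i)(1-\cos\vartheta),
\end{equation}
with $n^i$ in the normal cone of $X$ at $w^i$. Let $b_i^\perp$ be a unit vector orthogonal to $b_i$. Then $\kappa^i\ge\frac a4\sin^2\vartheta\ge c\langle v,b_i^\perp\rangle^2$, and so
\begin{equation}\label{eq:kappa}
\kappa^1+\kappa^2+\kappa^3\ge c\|v\|^2.
\end{equation}
Choose $\varrho>0$ so that $X$ contains the ball of radius $\varrho$ around $y$. Then $\langle n^i,w^i-y\rangle\ge\varrho\|n^i\|$, and \eqref{eq:pull} gives
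\begin{equation}\label{eq:angle}
\langle h^i,w^i-y\rangle\ge\min\{\varrho,\|w^i-y\|\}\,\|h^i\|,\qquad
\|h^i\|\ge\max\{\kappa^i\|w^i-y\|,\ \dist(w,X)\}.
\end{equation}
We write $h_k^i$ and $w_k^i$ for these vectors at $x=x_k$, and put $H_k=\frac1\tau\sum_{i\in J_k}\|h_k^i\|$.

\medskip\noindent\emph{Step 4: a Lyapunov function for $w$.}
Let $q_k$ be the $w$-component of $x_k^*$, and let $\varphi=\psi(\cdot,0)$. Define
\[
\tilde w_k=\nabla\varphi^*(q_k),\qquad V_k=\varphi^*(q_k)-\langle q_k,y\rangle+\varphi(y).
\]
By Lemma \ref{le:breg} for $\varphi$, we have $\frac\mu2\|\tilde w_k-y\|^2\le V_k\le K\|\tilde w_k-y\|$. The points $w_k$ and $\tilde w_k$ minimize $\psi(\cdot,v_k)-\langle q_k,\cdot\rangle$ and $\psi(\cdot,0)-\langle q_k,\cdot\rangle$ respectively. Adding the two strong convexity inequalities gives
\[
\mu\|w_k-\tilde w_k\|^2\le\psi(w_k,0)-\psi(w_k,v_k)+\psi(\tilde w_k,v_k)-\psi(\tilde w_k,0)\le K\|v_k\|\to0.
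\]
Also $\|w_k-w_k^i\|=\|h_k^i\|\le\delta_k\to0$ by \eqref{eq:near}. So $w_k^i-\tilde w_k\to0$.

Fix $\varepsilon>0$; from now on constants may depend on it. If $k$ is large and $V_k\ge\varepsilon$, then $\|w_k^i-y\|\ge c$, and \eqref{eq:angle} gives $\langle h_k^i,\tilde w_k-y\rangle\ge c\|h_k^i\|$. Since $q_{k+1}=q_k-\frac{t_k}\tau\sum_{i\in J_k}h_k^i$, Lemma \ref{le:breg}(b) yields, for such $k$,
\begin{equation}\label{eq:V}
V_{k+1}\le V_k-ct_kH_k+\frac{t_k^2H_k^2}{2\mu}\le V_k-\frac c2t_kH_k.
\end{equation}
In all cases $|V_{k+1}-V_k|\le K\lambda_k\to0$. Hence $\limsup V_k\le\varepsilon$ if $V_k<\varepsilon$ infinitely often. It remains to show that the event $\Omega_\varepsilon=\{V_k\ge\varepsilon\text{ for all large }k\}$ has probability zero.

On $\Omega_\varepsilon$, \eqref{eq:V} gives $\sum\lambda_kH_k<\infty$. By Lemma \ref{le:prob}(a), $\sum\lambda_k\E_kH_k<\infty$ almost surely on $\Omega_\varepsilon$. For large $k$, \eqref{eq:kappa} and \eqref{eq:angle} give $\E_kH_k=\frac13\sum_{i=1}^3\|h_k^i\|\ge c\delta_k^2$ on this event. Therefore
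\begin{equation}\label{eq:sum}
\sum_k\lambda_k(H_k+\delta_k^2)<\infty\qquad\text{almost surely on }\Omega_\varepsilon.
\end{equation}

\medskip\noindent\emph{Step 5: the sampling noise contradicts \eqref{eq:sum}.}
Let $\xi_k=\frac1\tau\sum_{i\in J_k}b_i$. These vectors are independent and identically distributed, have mean zero, and take finitely many values. By (i), they are nonzero with positive probability. So $\sum\lambda_k^2\|\xi_k\|^2=\infty$ almost surely, by Lemma \ref{le:prob}(a). Let $g_k^v$ be the $v$-component of $g_k$. By \eqref{eq:near}, $\|g_k^v+a\xi_k\|\le\delta_k$. Hence $\|g_k^v\|\ge\frac a2\|\xi_k\|$ for large $k$, and
\[
\langle g_k,x_k-\bar y\rangle\le-a\langle\xi_k,v_k\rangle+KH_k+\delta_k^2.
\]
Let $L$ be the Lipschitz constant in (ii), and put $s=(0,-t_kg_k^v/L)$. For large $k$, we have $\psi(x_k+s)\le\psi(x_k)+\langle x_k^*,s\rangle+\frac L2\|s\|^2$, so
\[
\psi^*(x_{k+1}^*)\ge\langle x_{k+1}^*,x_k+s\rangle-\psi(x_k+s)\ge\psi^*(x_k^*)-t_k\langle g_k,x_k\rangle+\frac{t_k^2}{2L}\|g_k^v\|^2.
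\]
Combining these estimates and replacing $\eta_k$ by $\eta_{k-1}$ in the linear term, we obtain for large $k$
\[
D_{k+1}\ge D_k+c\lambda_k^2\|\xi_k\|^2+a\lambda_k\eta_{k-1}\langle\xi_k,v_k\rangle-K\lambda_k(H_k+\delta_k^2)-K(\eta_{k-1}-\eta_k).
\]
Sum over $k$ on $\Omega_\varepsilon$. The last two terms have finite sums, by \eqref{eq:sum} and telescoping. The terms $a\lambda_k\eta_{k-1}\langle\xi_k,v_k\rangle$ are bounded martingale differences with conditional variances at most $K\lambda_k\delta_k^2$. Their series converges by \eqref{eq:sum} and Lemma \ref{le:prob}(b). Hence $D_k\to\infty$ almost surely on $\Omega_\varepsilon$, and Step 1 forces $\Prob(\Omega_\varepsilon)=0$.

Letting $\varepsilon\to0$ along a sequence gives $V_k\to0$ almost surely. So $\tilde w_k\to y$, and $x_k\to\bar y$.
\end{proof}

\section{The Proofs in Section \ref{sec:appl}}

\subsection*{The proof of Corollary \ref{co:ratio}}

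\begin{proof}
Fix a unit vector $e$. Let $\phi(s)=\psi(se)$ for $s\ge0$, with right derivative $\phi'$, and put $\beta(s)=\phi(s)/(s\phi'(s))\in(0,1)$ for $s>0$. Take $y=se$, $u=(1-\beta(s))y$, and $y^*\in\partial\psi(y)$ with $\langle y^*,e\rangle=\phi'(s)$. Then $\psi$ increases along $[u,y]$, and
\[
D(y^*,u)=\psi(u)-\phi(s)+\beta(s)s\phi'(s)=\psi(u).
\]
So $y\in\mathcal R(u)$. Let $\bar\beta=\sup_s\beta(s)$. Integrating $(\log\phi)'(s)\ge1/(\bar\beta s)$ gives $\phi(s)/\phi(s')\ge(s/s')^{1/\bar\beta}$ for $0<s'<s$. Since $\phi(s')\ge\frac\mu2s'^2$, letting $s'\to0$ shows that $\bar\beta\ge\frac12$. Taking $s'=(1-\beta(s))s$ instead, \eqref{eq:rho} gives
\[
\rho(\psi)\ge\sup_s\,(1-\beta(s))^{-1/\bar\beta}=(1-\bar\beta)^{-1/\bar\beta}.
\]
The right side increases with $\bar\beta$, equals $4$ at $\bar\beta=\frac12$, and is infinite at $\bar\beta=1$. This proves (a). If $\psi$ is not differentiable at $0$, then $\partial\psi(0)$ contains a nonzero vector. Taking $e$ in its direction gives $\phi'(0)>0$, so $\beta(s)\to1$ as $s\to0$. This proves (c).

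For (b), let $y\in\mathcal R(u)$, with $y^*$ as in the definition. Then $\psi^*(y^*)\le\langle y^*,u\rangle$, and Fenchel's inequality gives
\[
2\psi^*(y^*)\le\langle y^*,2u\rangle\le\psi^*(y^*)+4\psi(u).
\]
Homogeneity gives $\langle y^*,y\rangle=2\psi(y)$, that is, $\psi^*(y^*)=\psi(y)$. Hence $\psi(y)\le4\psi(u)$.
\end{proof}

\subsection*{The proof of Corollary \ref{co:sparse}}

\begin{proof}
Every $y\in\mathcal R(u)$ satisfies $\frac12\|y-u\|^2\le\psi(u)$, so $\|y\|_1\le\|u\|_1+\sqrt{2n\psi(u)}$. Conversely, let $s\in\{-1,1\}^n$ agree with the signs of the nonzero entries of $u$. Put $y=u+\sqrt{2\psi(u)/n}\,s$ and $y^*=y+\lambda s\in\partial\psi(y)$. Then $\psi$ increases along $[u,y]$, and $D(y^*,u)=\frac12\|y-u\|^2=\psi(u)$. So $y\in\mathcal R(u)$, and it attains the bound. The claim follows from Theorem \ref{th:region}.\end{proof}

\end{document}
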